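\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\sbar}{\overline{\bm{s}}}

\title{A Direct Proof of Mean Field Equilibrium Convergence\\
in the Multi-Armed Bandit Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit game of Wang and Jia, many agents choose arms by a Hedge
policy and earn rewards that depend on the choices of the population.
Their main theorem says that, under a contraction condition, there is a
unique \emph{mean field equilibrium} (MFE) and learning converges to it.
We give a short proof that uses no stochastic approximation theory, no
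martingale convergence theorem and no martingale concentration
inequality. One drift inequality for the sum of the $p$-th powers of the
errors does all the work. Letting $p\to\infty$ gives exponential
stability of the mean dynamics, a fixed $p$ gives almost sure
convergence, and $p$ of order $\ln(1/\delta)$ gives the convergence rate
at confidence $1-\delta$. A coupling verifies the contraction, and
relaxes the condition $4\theta(1-\eta)\beta<1$ to
$\theta(1-\eta)\beta<1$, in which the constant is optimal.
\end{abstract}

\section{Introduction}

When many agents face the same multi-armed bandit, the value of an arm
depends on who else pulls it, and it is not clear that learning settles
down. Wang and Jia~\cite{WJ} answer this question for continuous rewards.
They show that an MFE exists. If the expected reward is a
$\|\cdot\|_\infty$-contraction, then the MFE is unique, it attracts an
associated ordinary differential equation (ODE) exponentially fast, and
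the random states converge to it. They also give convergence rates and
explicit conditions for the contraction. Their analysis follows that of
Cominetti, Melo and Sorin~\cite{CMS} for payoff-based learning in finite
games; see also~\cite{Bravo}.

The difficult step is from contraction to convergence of the \emph{random}
states. We know of three routes. The ODE method, used
in~\cite{WJ,CMS,Bravo}, interpolates the states, controls a martingale
noise term, and appeals to the limit set theory of asymptotic
pseudotrajectories~\cite{Benaim}. The second route, from Q-learning, traps
the states in a sequence of shrinking boxes~\cite{Tsitsiklis,EM}. Wang and
Jia import their rates from it, and even an expressly elementary
convergence proof for Q-learning~\cite{RA} takes the Robbins--Monro
theorem as an input. The third route obtains finite-time bounds from a
one-step inequality. It either smooths the norm by a Moreau
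envelope~\cite{CMSS,CM}, or subtracts an auxiliary noise process, which is
then bounded separately by martingale
inequalities~\cite{Wainwright,Chandak}.

These methods cover much more than the bandit game, whose states stay in a
cube and move by at most one stepsize per round. We use these two facts to
apply Taylor's formula to a polynomial along the recursion itself. No
auxiliary process is needed, and the only probabilistic tools are
conditioning, monotone convergence and Markov's inequality. Our
contributions are as follows, with theorems and corollary numbered as
in~\cite{WJ}.

\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:main}) from one short
drift lemma, for all Robbins--Monro stepsizes and with an explicit
exponential rate for the ODE.
\item We read the convergence rates (Theorem~\ref{thm:rate}) off the same
computation. For the stepsize $1/(n+1)$, the exponent printed
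in~\cite{WJ} lacks a necessary dependence on the model. We prove the
corrected bound and give a counterexample to the printed one.
\item We obtain both contraction conditions (Theorem~\ref{thm:contr} and
Corollary~\ref{cor:own}) from one coupling. The first gains a factor of
four, and the second no longer needs a linear reward.
\end{itemize}

Several ingredients are borrowed. Borkar and Soumyanath~\cite{BS} use
$p$-norms as Lyapunov functions for fixed-point ODEs. The closest works
are by Lee et al.~\cite{Lee}, who use a polynomial Lyapunov function for
the Q-learning ODE and then invoke the ODE method, and by Chen et
al.~\cite{CMSS}, who apply a smooth squared norm to the recursion to bound
its mean square error. Our last step to almost sure convergence is a known
fact about sequences~\cite{AIS}, and the total variation bound for the
logit map is also known~\cite{CF,Xie}. We prove each of these where it is
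used. What we add is the short route through them to all of the
convergence statements.

\section{Model and Setup}

We use the model of~\cite{WJ}, with agents $i\in\{1,\dots,N\}$, arms
$j\in\mathcal M=\{1,\dots,M\}$ and time slots $n\ge0$. Put $d=NM$.

\subsection{State and Playing Policy}

Agent $i$ holds an estimate $s^i_n(j)$ of the reward of each arm $j$.
Together these form the state profile $\bs_n$, and
$\bs_0\in\mathcal S=[0,1]^d$. Given the past, the agents draw their arms
$a^i_n$ independently, with $a^i_n=j$ having probability
\begin{equation}\label{eq:hedge}
\sigma(s^i_n,j)=(1-\eta)\frac{e^{\beta s^i_n(j)}}{\sum_{l}e^{\beta s^i_n(l)}}
+\frac{\eta}{M},\qquad \beta>0,\quad\eta\in[0,1].
\end{equation}
On $\mathcal S$ this is at least $\mu=(\eta+(1-\eta)e^{-\beta})/M>0$.

\subsection{Mean Field Reward}

Let $f_n(j)$ be the fraction of agents on arm $j$ in slot $n$. Each of
them receives $r(f_n,j)\in[0,1]$, and
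\begin{equation}\label{eq:update}
s^i_{n+1}(j)=s^i_n(j)+\gamma_n\mathbf 1_{\{a^i_n=j\}}
\bigl(r(f_n,j)-s^i_n(j)\bigr).
\end{equation}
The stepsizes $\gamma_n\in[0,1]$ are deterministic, with
$\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

For $\bs\in\mathbb R^d$, draw the arms $a^i$ by Eq.~\eqref{eq:hedge}, let
$f$ be their population profile, and define the expected reward and the
mean increment by
\[
R^i(\bs,j)=\E\bigl[r(f,j)\mid a^i=j\bigr],\qquad
h^i(\bs,j)=\sigma(s^i,j)\bigl(R^i(\bs,j)-s^i(j)\bigr).
\]
The former is written $r(f(\bs),j)$ in~\cite{WJ}. It is a polynomial in
the playing probabilities of the other agents, so
$R:\mathbb R^d\to\mathcal S$ is smooth. By Eq.~\eqref{eq:update},
\begin{equation}\label{eq:facts}
\bs_n\in\mathcal S,\qquad
\|\bs_{n+1}-\bs_n\|_\infty\le\gamma_n,\qquad
\E[\bs_{n+1}-\bs_n\mid\bs_n]=\gamma_nh(\bs_n).
\end{equation}

\subsection{Objective}

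We study the limit of $\bs_n$, and that of the solutions $\bs_t$, $t\ge0$,
of the ODE
\begin{equation}\label{eq:ode}
d\bs_t/dt=h(\bs_t).
\end{equation}
Under this ODE a coordinate increases while it is below $0$ and decreases
while it is above $1$. Hence a solution that starts in $\mathcal S$ exists
for all $t\ge0$ and stays in $\mathcal S$. We treat the ODE because it is
part of the theorem; the analysis of $\bs_n$ does not use it. The
inequality on cumulative state change in~\cite{WJ} is a separate result
and is not discussed here.

\section{Existence and Uniqueness of MFE}

\begin{dfn}\label{def:mfe}
A profile $\sbar$ is an MFE if $h(\sbar)=0$, or equivalently if
$R(\sbar)=\sbar$.
\end{dfn}

\subsection{Existence of MFE}

\begin{theorem}\label{thm:exist}
For every reward function with values in $[0,1]$, an MFE exists.
\end{theorem}
\begin{proof}
$R$ maps the cube $\mathcal S$ continuously into itself, so it has a fixed
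point by Brouwer's theorem.
\end{proof}

Definition~\ref{def:mfe} is the notion used for uniqueness in~\cite{WJ}.
Existence is phrased there as $\sbar\in\Gamma(\sbar)$, where $\Gamma(\bs)$
is the set of possible successors of $\bs$. That form is immediate. Fix
any choice of arms, with population profile $f$, and put
$\overline s^i(j)=r(f,j)$. This choice has positive probability and leaves
$\sbar$ unchanged.

\subsection{Uniqueness of MFE}

The contraction hypothesis is that, for some $L\in[0,1)$,
\begin{equation}\label{eq:contr}
\|R(\bs)-R(\bs')\|_\infty\le L\|\bs-\bs'\|_\infty
\qquad(\bs,\bs'\in\mathcal S).
\end{equation}
We first draw its consequences and then give conditions for it. Under
Eq.~\eqref{eq:contr}, Banach's theorem gives $R$ exactly one fixed point
$\sbar$. Put $c=\mu(1-L)\in(0,1]$.

\subsubsection*{Drift inequality}

For an even integer $p\ge2$, let
\[
V(\bs)=\|\bs-\sbar\|_p^p=\sum_{i,j}\bigl(s^i(j)-\overline s^i(j)\bigr)^p,
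\qquad \kappa_p=1-(1-c)d^{1/p}.
\]
Note that $\kappa_p\to c$ as $p\to\infty$.

\begin{lemma}\label{lem:drift}
Under Eq.~\eqref{eq:contr},
$\nabla V(\bs)\cdot h(\bs)\le-p\kappa_pV(\bs)$ for all $\bs\in\mathcal S$.
\end{lemma}
\begin{proof}
Let $\bx=\bs-\sbar$ and $\bm y=\bx+h(\bs)$. With
$\sigma=\sigma(s^i,j)\ge\mu$, we have
\[
|y^i(j)|=\bigl|(1-\sigma)x^i(j)+\sigma\bigl(R^i(\bs,j)-R^i(\sbar,j)\bigr)\bigr|
\le(1-\sigma+\sigma L)\|\bx\|_\infty\le(1-c)\|\bx\|_p.
\]
Thus $\|\bm y\|_p\le(1-\kappa_p)\|\bx\|_p$. H\"older's inequality gives
$\nabla V\cdot\bm y\le p\|\bx\|_p^{p-1}\|\bm y\|_p\le p(1-\kappa_p)V$.
Now subtract $\nabla V\cdot\bx=pV$.
\end{proof}

\subsubsection*{Convergence to unique MFE}

\begin{theorem}\label{thm:main}
Under Eq.~\eqref{eq:contr}, $\sbar$ is the only MFE. Moreover:

1) every solution of Eq.~\eqref{eq:ode} in $\mathcal S$ satisfies
$\|\bs_t-\sbar\|_\infty\le e^{-ct}\|\bs_0-\sbar\|_\infty$;

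2) $\bs_n\to\sbar$ almost surely.
\end{theorem}
\begin{proof}
Uniqueness was noted above.

1) By Lemma~\ref{lem:drift}, $e^{p\kappa_pt}V(\bs_t)$ is nonincreasing, so
$\|\bs_t-\sbar\|_p\le e^{-\kappa_pt}\|\bs_0-\sbar\|_p$. Let $p\to\infty$.

2) Fix an even $p$ with $\kappa_p>0$. Write $\bx_n=\bs_n-\sbar$,
$V_n=V(\bs_n)$ and $v_n=\E V_n$. For real $x$ and $|u|\le\gamma$, Taylor's
formula gives
\[
(x+u)^p\le x^p+px^{p-1}u+\tfrac12p^2\gamma^2(|x|+\gamma)^{p-2}.
\]
Apply this to each coordinate of $\bx_{n+1}=\bx_n+(\bs_{n+1}-\bs_n)$, sum,
and take expectations. By Eq.~\eqref{eq:facts} and Lemma~\ref{lem:drift},
\begin{equation}\label{eq:step}
v_{n+1}\le v_n-p\kappa_p\gamma_nv_n
+\tfrac12p^2\gamma_n^2\,\E\sum_{i,j}\bigl(|x^i_n(j)|+\gamma_n\bigr)^{p-2}.
\end{equation}
The last term is $O(\gamma_n^2)$ and $v_n\ge0$, so summing over $n$ gives
$\E\sum_n\gamma_nV_n=\sum_n\gamma_nv_n<\infty$. Hence
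$\sum_n\gamma_nV_n<\infty$ almost surely.

Fix a sample path on which this sum is finite. The partial derivatives of
$V$ are bounded by $p$ on $\mathcal S$, so $|V_{n+1}-V_n|\le K\gamma_n$
with $K=pd$. Therefore
\[
|V_{n+1}^2-V_n^2|\le2K\gamma_nV_n+K^2\gamma_n^2 .
\]
The right side is summable, so $V_n$ converges. Its limit is $0$, because
$\sum_n\gamma_nV_n<\infty=\sum_n\gamma_n$.
\end{proof}

If Eq.~\eqref{eq:contr} holds on all of $\mathbb R^d$, as it does under
the conditions given below, then the ODE converges exponentially from
every point of $\mathbb R^d$. Indeed, the proof of part 1) applies to any
cube $[-b,1+b]^d$, with $e^{-(1+2b)\beta}$ replacing $e^{-\beta}$ in
$\mu$.

The convergence rate of $\bs_n$ is already contained in
Eq.~\eqref{eq:step}. It suffices to let $p$ depend on the confidence
level.

\begin{theorem}\label{thm:rate}
Assume Eq.~\eqref{eq:contr}, and let $\gamma_n=(n+1)^{-\alpha}$ and
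$\epsilon,\delta\in(0,1)$. Let $p$ be the least even integer with
$p\ge\max\{8c^{-1}\ln d,\ \log_2(2d/\delta)\}$, and put
\[
A=\Bigl\lceil\frac{48p}{c\epsilon^2}\Bigr\rceil,\qquad
B=\frac{4}{3c}\ln\frac2\epsilon .
\]
Then $\|\bs_n-\sbar\|_\infty\le\epsilon$ with probability at least
$1-\delta$ in each of the following cases:

1) $\alpha\in(\frac12,1)$ and $n\ge2A^{1/\alpha}+(2B)^{1/(1-\alpha)}$;

2) $\alpha=1$ and $n\ge Ae^B$.
\end{theorem}
\begin{proof}
Take $m=\lfloor n/2\rfloor$ in case 1) and $m=A-1$ in case 2). Then
$\gamma_k\le1/A$ for $k\ge m$. Also $\sum_{k=m}^{n-1}\gamma_k\ge B$, as
the sum is at least $n^{1-\alpha}/2$ in case 1) and at least $\ln(n/A)$ in
case 2). Since $1-c\le(1-\frac78c)(1-\frac18c)\le(1-\frac78c)e^{-c/8}$ and
$d^{1/p}\le e^{c/8}$, we have $\kappa_p\ge\frac78c$.

Let $\rho=\epsilon/2$ and $k\ge m$, so that
$p\gamma_k\le c\rho^2/12\le\rho$. For real $x$ and $z=\max\{|x|,\rho\}$,
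\[
(|x|+\gamma_k)^{p-2}\le(1+1/p)^{p-2}z^{p-2}\le3(x^p+\rho^p)/\rho^2 .
\]
So the last term of Eq.~\eqref{eq:step} in slot $k$ is at most
$\frac18cp\gamma_k(v_k+d\rho^p)$, and
\[
v_{k+1}-d\rho^p\le\bigl(1-\tfrac34cp\gamma_k\bigr)(v_k-d\rho^p).
\]
The factors $1-\frac34cp\gamma_k$ lie in $[0,1]$, and $v_m\le d$.
Iterating gives $v_n\le d\rho^p+de^{-3cpB/4}=2d\rho^p$. By Markov's
inequality,
$\Pr(\|\bx_n\|_\infty>\epsilon)\le v_n/\epsilon^p\le2d\,2^{-p}\le\delta$.
\end{proof}

For a fixed game and small $\epsilon,\delta$, case 1) requires $n$ of order
$(\epsilon^{-2}\ln\frac1\delta)^{1/\alpha}+(\ln\frac1\epsilon)^{1/(1-\alpha)}$.
This is the bound of~\cite{WJ} with $\ln\frac1{\delta\epsilon}$ reduced to
$\ln\frac1\delta$. Case 2) requires order
$\epsilon^{-2-4/(3c)}\ln\frac1\delta$, which we compare with~\cite{WJ} in
Section~\ref{sec:linear}.

\subsubsection*{Contraction mapping condition}

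\begin{theorem}\label{thm:contr}
Let $|r(f,j)-r(f',j)|\le\theta\|f-f'\|_1$ for all population profiles
$f,f'$ and all $j$. Then Eq.~\eqref{eq:contr} holds on $\mathbb R^d$ with
$L=\frac{N-1}{N}\theta(1-\eta)\beta$. In particular,
Theorems~\ref{thm:main} and~\ref{thm:rate} apply whenever
$\theta(1-\eta)\beta<1$.
\end{theorem}
\begin{proof}
Let $D=\|\bs-\bs'\|_\infty$. Agent $k$ plays in a nonempty proper subset
$J\subset\mathcal M$ with probability
\[
(1-\eta)\,\phi\Bigl(\ln\sum_{l\in J}e^{\beta s^k(l)}
-\ln\sum_{l\notin J}e^{\beta s^k(l)}\Bigr)+\frac{\eta|J|}{M},
\qquad \phi(u)=\frac1{1+e^{-u}}.
\]
When $\bs$ is replaced by $\bs'$, each logarithm moves by at most
$\beta D$. As $0\le\phi'\le\frac14$, the probability moves by at most
$\tau=(1-\eta)\beta D/2$. So the two laws of the arm of agent $k$ are
within $\tau$ in total variation. By placing their pointwise minimum on
the diagonal, we can couple them so that the two arms differ with
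probability at most $\tau$.

Do this independently for all $k\ne i$, and put agent $i$ on arm $j$ in
both draws. Each disagreement contributes at most $2/N$ to the distance
$\|f-f'\|_1$ between the two population profiles. Hence
\[
|R^i(\bs,j)-R^i(\bs',j)|\le\theta\,\E\|f-f'\|_1
\le\theta\cdot\frac2N\cdot(N-1)\tau=LD.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:own}
Let each $r(f,j)$ be a $\theta$-Lipschitz function of $f(j)$ alone, linear
or not. Then Eq.~\eqref{eq:contr} holds on $\mathbb R^d$ with
$L=\frac{N-1}{2N}\theta(1-\eta)\beta$, so that
$\theta(1-\eta)\beta/2<1$ suffices.
\end{corollary}
\begin{proof}
In the same coupling, each disagreement contributes at most $1/N$ to
$|f(j)-f'(j)|$.
\end{proof}

In their corollary, Wang and Jia average the reward without conditioning
on $a^i=j$. Coupling all $N$ agents gives the same bound for that average,
with $N$ in place of $N-1$.

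\section{Model Extension}

\subsection{Heterogeneous Parameters and Overlapping Arms}

Suppose agent $i$ has its own parameters $\beta^i,\eta^i$ and its own arm
set $\mathcal M^i\subseteq\mathcal M$. Take $d=\sum_i|\mathcal M^i|$, let
$\mu$ be the least playing probability on $\mathcal S$, and replace
$(1-\eta)\beta$ by $\max_i(1-\eta^i)\beta^i$ in $\tau$ and $L$. The proofs
are otherwise unchanged.

\subsection{Vanishing Exploration}

Wang and Jia also allow prescribed sequences $\eta^i_n\to0$. Define $R$,
$h$, $\sbar$ and $c$ with $\eta^i=0$, assume Eq.~\eqref{eq:contr}, and fix
an even $p$ with $\kappa_p>0$. The mean increment in slot $n$ is now
$\gamma_nh_n$, where $h_n\to h$ uniformly on $\mathcal S$. Given $b>0$,
Lemma~\ref{lem:drift} yields $\nabla V\cdot h_n\le-p\kappa_p(V-b)$ for all
large $n$. The $C^2$ function $W=\max\{V-b,0\}^3$ then satisfies
$\nabla W\cdot h_n\le-3p\kappa_pW$. So $W_n=W(\bs_n)$ obeys
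\[
\E W_{n+1}\le(1-3p\kappa_p\gamma_n)\E W_n+O(\gamma_n^2),\qquad
|W_{n+1}-W_n|=O(\gamma_n).
\]
As in the proof of Theorem~\ref{thm:main}, these two facts give $W_n\to0$,
that is, $\limsup_nV_n\le b$, almost surely. Taking $b=1,\frac12,\frac13,
\dots$ shows that $\bs_n\to\sbar$ almost surely. We claim no rate here,
since it depends on how fast $\eta^i_n$ decays.

\section{Tightness of the Results}

\subsection{Contraction Constant}

Let $M=2$ and $r(f,j)=f(j)$. Theorem~\ref{thm:contr} applies with
$\theta=\frac12$ and Corollary~\ref{cor:own} with $\theta=1$. Both give
$L=\frac{N-1}{2N}(1-\eta)\beta$. Give every agent the state $(q+z,q-z)$,
where $q=\frac{N+1}{2N}$. For $j=1,2$ respectively,
\[
R^i(\bs,j)=\frac{1+(N-1)\sigma(s^i,j)}{N}=q\pm\frac L\beta\tanh(\beta z).
\]
So $\bs$ is an MFE exactly when $\beta z=L\tanh(\beta z)$. This equation
has three solutions whenever $L>1$. Hence neither constant can be
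improved, even if only uniqueness is wanted.

\subsection{Rate for the Stepsize $1/(n+1)$}\label{sec:linear}

For $\alpha=1$, Theorem~3 of~\cite{WJ} states that $n$ of order
\begin{equation}\label{eq:printed}
(2+\Psi)^{\ln(1/\epsilon)}\,
\frac{\ln(1/(\delta\Psi\epsilon))}{\Psi^2\epsilon^2}
\end{equation}
suffices, for any constant $\Psi>0$. Read literally, this is false. Let
$r\equiv0$, so that $L=0$ and $\sbar=0$, and start all states at $1$.
Consider the product of one agent's states over the $M-1$ arms that it
does not play in slot $0$. Slot $k\ge1$ multiplies this product by $1$ or
by $k/(k+1)$, so it is at least $1/n$ at time $n\ge1$. Thus
$\|\bs_n-\sbar\|_\infty\ge n^{-1/(M-1)}$ on every sample path. For $M=5$,
accuracy $\epsilon$ needs $n\ge\epsilon^{-4}$. But for $\Psi=1$ and fixed
$\delta$, Eq.~\eqref{eq:printed} is $o(\epsilon^{-4})$, since $2+\ln3<4$.

In~\cite{EM}, from which the bound is taken, the exponent grows with the
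inverse of the contraction gap, here $c$. Once the exponent in
Eq.~\eqref{eq:printed} is corrected to $\frac2c\ln\frac1\epsilon$, the
bound follows from Theorem~\ref{thm:rate} for every fixed $\Psi>0$,
because $\frac43<2\ln2$.

\section{Conclusion}

A coupling shows that the expected reward contracts, and the contraction
gives the polynomial $\|\bs-\sbar\|_p^p$ a negative drift for large $p$.
Stability of the ODE, almost sure convergence to the unique MFE and the
convergence rates then correspond to three choices of $p$.

\end{document}
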